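# How Small Can the Ridge Penalty Be? Exact Limits for Cross-Validation in Debiased Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far down the ridge penalties may be searched when both nuisances of a debiased machine learning (DML) estimator are tuned by $V$-fold cross-validation and then refitted. We call a pair of lower limits on the penalties safe if inference is valid whenever the candidate sets contain some pair of tunings that meets the product-rate condition with a polynomial margin. For bounded data and arbitrary bounded dictionaries, we prove that the limits $n^{-a_\alpha}$ for the Riesz representer and $n^{-a_\gamma}$ for the outcome regression are safe if and only if $a_\alpha\le 1/2$ and $a_\gamma\le 1$. Sufficiency rests on error bounds for the refitted estimators that need no stability assumption, source condition, spectral condition, or clipping. Beyond either limit, there are designs in which allowing smaller penalties takes the limiting coverage from its nominal level to zero.

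KEYWORDS: Debiased machine learning, Riesz regression, ridge regularization, cross-validation, refitting, oracle inequality.

## 1 Introduction

DML estimates a linear functional of a regression function $\gamma_0$ with the help of a second nuisance, the Riesz representer $\alpha_0$. Inference is valid when the product of the two estimation errors is $o_p(n^{-1/2})$ (Chernozhukov et al., 2018, 2022). In practice, each nuisance is tuned by cross-validation and refitted on the whole training sample. The usual justification is that cross-validation does about as well as the best candidate, so the candidate sets need only contain one good pair.

Cheng (2026) makes this argument for ridge estimators on a shared, ill-conditioned dictionary. That paper builds candidate sets for the dimensions and penalties, stops the penalty grid at about $n^{-4/9}$, imposes source conditions, and assumes that refitting is stable. There are reasons to search further. For instance, the rate-optimal Riesz penalties of Singh (2024) range from nearly $n^{-1/3}$ to nearly $n^{-1}$, depending on unknown regularity. On the other hand, Bruns-Smith et al. (2024) find that cross-validating the weighting model can drive its penalty to zero, with poor results.

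We therefore ask how small the smallest candidate penalty may be, and whether the answer is the same for the two nuisances. We call this lower limit the *floor*.

Our main result, Theorem 4.2, gives the exact exponents: **the floor is $n^{-1/2}$ for Riesz regression and $n^{-1}$ for outcome regression.** At or above these floors, any candidate sets of polynomial size that contain a good pair give valid inference. Below either floor this is false. The Riesz failure occurs for an average treatment effect with strong overlap, fewer than $n$ features, and an ordinary dyadic grid of penalties. Deleting the penalties below $n^{-1/2}$ from that grid restores nominal coverage.

Our second contribution is a pair of finite-sample bounds for the refitted estimators. General oracle inequalities concern the fits on the inner folds (van der Vaart et al., 2006), and Cetin (2026) gives an oracle inequality for the Riesz loss. Passing to the refit is a known difficulty, commonly handled by assuming stability or by averaging the fold fits instead (Lecué and Mitchell, 2012; Feng and Simon, 2019). Han and Xu (2023) analyze cross-validated ridge under random-matrix assumptions on the design. Zou et al. (2026) quantify the gap between fold and full-sample risks when the dimension is proportional to $n$, and Jain et al. (2026) give an example in which such a gap leads to a suboptimal stopping time. Our bounds hold for every bounded design. For bounded outcomes, they remove the stability assumption from Cheng (2026).

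The closest result on floors that we know is Theorem 4.3 of Maillard et al. (2019). It is a hold-out oracle inequality for unclipped kernel estimators whose remainder, of order $(\log n)^{3/2}/(n^{3/2}\lambda_{\min})$, is nearly parametric at $\lambda_{\min}=n^{-1/2}$. That theorem is an upper bound for Lipschitz losses and does not cover refitting, Riesz regression, or inference.

Section 2 sets out the procedure. Section 3 bounds the refitted first steps, Section 4 derives the exact floors, and Section 5 concludes. Proofs are in the appendices.

**Notation.** $P$ denotes expectation over a new observation, with fitted functions held fixed, and $P_I$ is the average over an index set $I$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$, and $\|\cdot\|_\infty$ is the supremum norm. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $\mathbb I$ for the identity matrix. We set $L\equiv\log n$. Constants in $\lesssim$ do not depend on $n$ or on the candidate.

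## 2 Setup

### 2.1 The Functional and the Dictionary

An observation $W$ contains an outcome $Y$ and regressors $X$. The target is $\theta_0=\mathbb E[m(W,\gamma_0)]$, where $\gamma_0(X)=\mathbb E[Y|X]$. The Riesz representer satisfies $\mathbb E[m(W,g)]=\langle\alpha_0,g\rangle$ for all $g\in L^2$. The distribution, the functional, and the dictionary $(b_j)_{j\ge1}$ may change with $n$, subject to the following bounds with a fixed $B\geq1$.

**Assumption 2.1 (Boundedness).** *(i) The map $g\mapsto m(w,g)$ is linear, $|m(w,g)|\le B\|g\|_\infty$, and $\mathbb E[m(W,g)^2]\le B\|g\|^2$; (ii) $|Y|$, $\|\gamma_0\|_\infty$ and $\|\alpha_0\|_\infty$ are at most $B$; (iii) $\sum_j b_j(x)^2\le B$ for all $x$; and (iv) $\operatorname{Var}(Y|X)\ge1/B$.*

Part (iii) is the bounded-dictionary condition of Cheng (2026). It fixes the scale on which penalties are measured.

**Example 2.1 (Average treatment effect).** Let $X=(D,Z)$ with $D\in\{0,1\}$, and let $m(W,g)=g(1,Z)-g(0,Z)$. Part (i) and the bound on $\alpha_0$ hold when the propensity score is bounded away from zero and one.

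### 2.2 The Cross-Validation Procedure

Put $m_\alpha\equiv m$ and $m_\gamma(W,g)\equiv Yg(X)$. For $f\in\{\alpha,\gamma\}$, define the loss $\ell_f(g)\equiv g(X)^2-2m_f(W,g)$. A candidate is a pair $\mathbf t=(p,\lambda)$, and we write $\zeta$ for $\lambda$ when discussing the Riesz side alone. The fit $\hat f_I(\mathbf t)$ minimizes

$$P_I\,\ell_f(g)+\lambda|\rho|^2\quad\text{over}\quad g=c+\sum_{j\le p}\rho_jb_j .$$

The sample is split into $K$ outer folds. The complement $I_+$ of an outer fold is split into inner folds $I_1,\dots,I_V$, and $I_{-v}\equiv I_+\setminus I_v$ has size $N_0$. Subscripts $v$, $-v$ and $+$ refer to these sets. Cross-validation selects

$$\hat{\mathbf t}_f\in\arg\min_{\mathbf t\in\mathbf T^f}\frac1V\sum_{v=1}^VP_v\,\ell_f\big(\hat f_{-v}(\mathbf t)\big),$$

and the refitted estimator is $\hat f\equiv\hat f_+(\hat{\mathbf t}_f)$. The score $m(W,\hat\gamma)+\hat\alpha(X)\{Y-\hat\gamma(X)\}$ is evaluated on the held-out outer fold. We let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance of the resulting $n$ scores, and $\sigma^2$ the variance of the score at $(\gamma_0,\alpha_0)$.

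**Assumption 2.2 (Sampling and candidate sets).** *(i) The data are i.i.d.; (ii) $K,V\ge2$ are fixed, and the folds at each level have equal sizes and are independent of the data; (iii) the candidate sets are deterministic, with cardinalities and dimensions at most $n^B$ and penalties in $(0,1]$; and (iv) $\sigma$ is bounded away from zero.*

The candidate sets have *floors* $(a_\alpha,a_\gamma)$ if every penalty in $\mathbf T^f$ is at least $n^{-a_f}$. They *attain* $(e_\alpha,e_\gamma)\in(0,1/2]^2$ if each $\mathbf T^f$ contains a deterministic $\mathbf t_f^*$ with

$$\|\hat f_{-v}(\mathbf t_f^*)-f_0\|=O_p(n^{-e_f}).$$

**Definition 2.1 (Safe floors).** *A pair $(a_\alpha,a_\gamma)\in[0,\infty)^2$ is safe if*

$$\sqrt n(\hat\theta-\theta_0)/\hat\sigma\xrightarrow{d}N(0,1)\tag{1}$$

*for every sequence of problems satisfying Assumptions 2.1 and 2.2 whose candidate sets have these floors and attain exponents with $e_\alpha+e_\gamma>1/2$.*

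## 3 Error Bounds for the Refitted First Steps

For a candidate $\mathbf t=(p,\lambda)$, define

$$\eta\equiv\frac{L}{n\lambda},\qquad \mathcal E_f(\mathbf t)\equiv\Big[\frac1V\sum_vP_v\big\{\ell_f(\hat f_{-v}(\mathbf t))-\ell_f(f_0)\big\}\Big]_++\frac Ln .$$

Cross-validation minimizes $\mathcal E_f$. We bound the error of every refitted candidate in terms of this quantity.

**Theorem 3.1 (Refitting either nuisance).** *Under Assumptions 2.1(i)–(iii) and 2.2(i)–(iii), there is a constant $\eta_0>0$ such that, with probability at least $1-1/n$, every candidate with $\eta\le\eta_0$ satisfies*

$$\|\hat f_+(\mathbf t)-f_0\|^2\lesssim\mathcal E_f(\mathbf t)+\eta^2,\qquad\|\hat f_+(\mathbf t)-f_0\|_\infty^2\lesssim1+\frac{\mathcal E_f(\mathbf t)^{1/2}+\eta}{\lambda}.$$

*In particular, if $a_f<1$ and some deterministic candidate has fold error $O_p(r_n)$, then*

$$\|\hat f-f_0\|^2=O_p\big(r_n^2+L/n+L^2n^{2a_f-2}\big).\tag{2}$$

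**Remark 3.1 (Refit stability).** On the grid of Cheng (2026), $\eta^2=o(1/n)$ uniformly. For bounded outcomes, Theorem 5.1 of that paper therefore follows from its Lemma 5.2(iii) and (2), without its Assumption 5.5.

The term $\eta^2$ is nearly parametric when $\lambda\ge n^{-1/2}$, but it does not vanish at $\lambda=1/n$. For outcome regression a different argument removes it.

**Theorem 3.2 (Refitting the outcome regression).** *Under Assumptions 2.1 and 2.2(i)–(iii), with probability at least $1-1/n$, every outcome candidate admits a decomposition $\hat\gamma_+(\mathbf t)-\gamma_0=g+s$ with*

$$\|g\|^2\lesssim(1+\eta)^5\mathcal E_\gamma(\mathbf t),\qquad P(s\ne0)\lesssim\frac Ln,\qquad\|s\|_\infty^2\lesssim1+\frac{(1+\eta)\mathcal E_\gamma(\mathbf t)^{1/2}}{\lambda}.$$

When $\lambda\ge1/n$, the factor $1+\eta$ is at most logarithmic. The component $s$ lives on a set too rare for validation to detect reliably, and its $L^2$-norm need not obey the oracle rate. We will control its effect on $\hat\theta$ through the supremum bound in Theorem 3.1.

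## 4 The Exact Floors

### 4.1 Valid Inference

**Theorem 4.1 (Inference with given floors).** *Suppose Assumptions 2.1 and 2.2 hold, and the candidate sets attain $(e_\alpha,e_\gamma)$ and have floors with $a_\alpha<1$ and $a_\gamma\le1$. Then (1) holds provided*

$$\min\{e_\alpha,\,1-a_\alpha\}+e_\gamma>\max\{1/2,\ a_\alpha+a_\gamma-1\}.\tag{3}$$

If $a_\alpha\le1/2$, condition (3) is exactly $e_\alpha+e_\gamma>1/2$.

### 4.2 Why Riesz Regression Needs a Higher Floor

Consider a randomized experiment with treatment probability $1/2$. With $S\equiv2D-1$, the representer is $\alpha_0=2S$. Let the dictionary contain a weak feature $\sqrt\nu S$ and dummies for groups so small that each observation is alone in its group. The fitted Riesz coefficient on $S$ is then

$$\frac{2}{(1-h_I)\{1-(P_IS)^2\}+\zeta/\nu},\qquad h_I\equiv\frac1{1+|I|\zeta}.\tag{4}$$

Each dummy absorbs a fraction $h_I$ of its own observation. In least squares, this rescales the quadratic and linear parts of the loss equally. In the Riesz loss it rescales only the quadratic part, which inflates the fit. The effect is akin to the incidental-parameter bias of Neyman and Scott (1948) and the own-observation bias of Newey and Robins (2018).

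The inflation can cancel the shrinkage $\zeta/\nu$. Since $h_I$ depends on the sample size, a cancellation on the inner folds is lost on refitting.

**Proposition 4.1 (Sharpness of the remainder).** *For every $a\in(1/2,1)$, there is such an experiment, satisfying Assumptions 2.1 and 2.2, in which a Riesz candidate with $\zeta=n^{-a}$ has fold error $O_p(n^{-1/2})$ and refit error of exact order $1/(n\zeta)$. For every $e_\gamma\in(0,a-1/2)$, the outcome can be chosen so that $(1/2,e_\gamma)$ is attained and $\sqrt n|\hat\theta-\theta_0|/\hat\sigma\to\infty$ in probability.*

Thus $\eta^2$ in Theorem 3.1 is sharp up to logarithms, and the term $1-a_\alpha$ in (3) cannot be increased. The proposition also settles the familiar case in which both attained exponents exceed $1/4$. There a common floor of $n^{-3/4}$ suffices by (3), and no larger exponent does.

### 4.3 Failures Caused by Enlarging the Search

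Proposition 4.1 uses one candidate and more than $n$ features. The next two results use fewer than $n$ features, and cross-validation passes over candidates that would have given valid inference.

**Proposition 4.2 (Below the Riesz floor).** *For every $a\in(1/2,2/3)$, there is a sequence of average treatment effect problems satisfying Assumptions 2.1 and 2.2, with $\mathbf T^\gamma=\{(1,1)\}$ and*

$$\mathbf T^\alpha=\{1,\dots,\bar p\}\times\{2^in^{-a}\le1:i=0,1,\dots\},\qquad\bar p=O(n^{1-\delta})\ \text{ for some }\delta>0,$$

*such that: (i) $\sqrt n|\hat\theta-\theta_0|/\hat\sigma\to\infty$ in probability; and (ii) after the penalties below $n^{-1/2}$ are deleted, the candidate sets attain exponents with $e_\alpha+e_\gamma>1/2$, and (1) holds.*

**Proposition 4.3 (Below the outcome floor).** *For every $a\in(1,11/10)$, there is a sequence of problems satisfying Assumptions 2.1 and 2.2, with $\theta_0=\mathbb E[D\gamma_0(X)]$, $\mathbf T^\alpha=\{(1,1)\}$, and $\mathbf T^\gamma=\{(1,1),(\bar p,n^{-a})\}$ for some $\bar p=o(n)$, such that: (i) $\sqrt n|\hat\theta-\theta_0|/\hat\sigma\to\infty$ in probability; and (ii) after the second outcome candidate is deleted, the candidate sets attain exponents with $e_\alpha+e_\gamma>1/2$, and (1) holds.*

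**Theorem 4.2 (Exact floors).** *The pair $(a_\alpha,a_\gamma)$ is safe if and only if $a_\alpha\le1/2$ and $a_\gamma\le1$.*

**Remark 4.1 (Scope).** Safety is a worst-case property, and our counterexamples are designs that change with $n$. Lower floors may be harmless for a particular distribution, under source conditions, or when both candidate sets have a prescribed form. Theorem 4.2 shows that some further restriction is needed to justify them.

## 5 Conclusion

The argument that cross-validation will find a good pair of tunings, if one exists, is correct for refitted ridge estimators down to penalties of $n^{-1/2}$ for the Riesz representer and $n^{-1}$ for the outcome regression. Neither exponent can be improved. If the loss is summed over observations, the corresponding limits are of order $\sqrt n$ and $1$. A natural next question is how the floors change when the number of inner folds grows with $n$.

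## Appendix A Proofs of the Main Results

We use the standard whitening of ridge problems (e.g., Hsu et al., 2014). Fix a candidate and let

$$\phi\equiv(1,b_1-Pb_1,\dots,b_p-Pb_p)^\intercal,\qquad \psi\equiv\{P\phi\phi^\intercal+\operatorname{diag}(0,\lambda,\dots,\lambda)\}^{-1/2}\phi .$$

Centering does not alter the fit, because the intercept is unpenalized. Define

$$\Sigma\equiv P\psi\psi^\intercal\preceq\mathbb I,\qquad\Sigma_I\equiv P_I\psi\psi^\intercal,\qquad A_I\equiv\Sigma_I+\mathbb I-\Sigma .$$

We have $|\psi|^2\le1+4B/\lambda$. A function $g=\psi^\intercal u$ therefore satisfies $\|g\|\le|u|$ and $\|g\|_\infty^2\lesssim|u|^2/\lambda$, and its penalty is $u^\intercal(\mathbb I-\Sigma)u$. The fit is $\psi^\intercal\hat u_I$ with $\hat u_I=A_I^{-1}P_Im_f(W,\psi)$.

The inequalities (B.1)–(B.4) are applied simultaneously over all candidates and folds, by a union bound.

### Proof of Theorem 3.1

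*Step 1: linearization.* Let $\bar u\equiv P\psi f_0$ and $\bar f\equiv\psi^\intercal\bar u$. Since $|\bar u|^2=\langle\bar f,f_0\rangle\le B|\bar u|$, we have $|\bar u|\le B$. Moreover,

$$\hat u_I-\bar u=A_I^{-1}\xi_I,\qquad\xi_I\equiv(P_I-P)\{m_f(W,\psi)-\psi\bar f\}.$$

Assumption 2.1 gives $|m_f(W,\psi)|=\sup_{|u|=1}m_f(W,\psi^\intercal u)\lesssim\lambda^{-1/2}$. Hence the norm and the second moment of the summand are both $O(1/\lambda)$, and (B.1) gives $|\xi_I|\lesssim\sqrt\eta$. By Lemma B.1,

$$\hat u_I=\bar u+\xi_I+w_I,\qquad|w_I|\lesssim\eta .$$

The linear terms satisfy $\xi_+=V^{-1}\sum_v\xi_{-v}$, a cancellation familiar from divide-and-conquer estimation (Zhang et al., 2013). Therefore

$$\Big\|\hat f_+-\frac1V\sum_v\hat f_{-v}\Big\|\lesssim\eta.\tag{A.1}$$

*Step 2: the fold error controls the supremum.* Put $\Delta_v\equiv\hat f_{-v}-f_0$ and $r^2\equiv V^{-1}\sum_v\|\Delta_v\|^2$. Choose $v$ with $\|\Delta_v\|\le r$. The penalty $\Pi$ of $\bar f$ satisfies

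$$\Pi=\langle\bar f,f_0-\bar f\rangle\le\langle f_0,f_0-\bar f\rangle=-\langle f_0,\Delta_v\rangle+\bar u^\intercal\xi_{-v}+\bar u^\intercal w_{-v}.$$

Since $P\bar f=Pf_0$, Assumption 2.1(iii) gives $\|\bar f\|_\infty^2\lesssim1+\Pi/\lambda$. Now $\bar u^\intercal\xi_{-v}=(P_{-v}-P)\{m_f(W,\bar f)-\bar f^2\}$. This summand is $O(1/\lambda)$ and has second moment $O(1+\Pi/\lambda)$. By (B.1),

$$|\bar u^\intercal\xi_{-v}|\lesssim\sqrt{L/n}+\sqrt{\Pi\eta}+\eta .$$

Solving for $\Pi$ yields $\Pi\lesssim r+\sqrt{L/n}+\eta$. For each $I\in\{I_+,I_{-1},\dots,I_{-V}\}$, it follows that

$$\|\hat f_I-f_0\|_\infty^2\lesssim1+\frac{\Pi+|\hat u_I-\bar u|^2}\lambda\lesssim1+\frac{r+\sqrt{L/n}+\eta}\lambda.\tag{A.2}$$

*Step 3: validation.* Lemma B.2(i) and (A.2) give $r^2\lesssim\mathcal E_f+\eta(r+\sqrt{L/n}+\eta)$, so $r^2\lesssim\mathcal E_f+\eta^2$. The two bounds follow from (A.1) and (A.2). Lemma B.2(ii) then gives (2). ∎

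### Proof of Theorem 3.2

Write $\chi\equiv1+\eta$, $\mathcal E\equiv\mathcal E_\gamma(\mathbf t)$ and $\varepsilon_i\equiv Y_i-\gamma_0(X_i)$. By linearity, $\hat\gamma_I=\tilde\gamma_I+z_I$, where $\tilde\gamma_I=\psi^\intercal\tilde u_I$ is the fit to the responses $\gamma_0(X_i)$ and $z_I$ is the fit to the $\varepsilon_i$. Define

$$d_v\equiv\tilde\gamma_{-v}-\gamma_0,\qquad\Gamma\equiv\frac1V\sum_vP_vd_v^2,\qquad M_I\equiv A_I^{-1}\Sigma_IA_I^{-1}.$$

Since $M_I\preceq A_I^{-1}$, Lemma B.1 gives $\|M_I\|_{\rm op}\lesssim\chi$.

*Step 1: signal and noise cannot cancel.* Condition on the regressors. The values of $z_{-v}$ on $I_v$ form a vector $H_v\varepsilon_{-v}$, where

$$\|H_v\|_{\rm F}^2=\frac{\operatorname{tr}(\Sigma_vM_{-v})}{V-1},\qquad\|H_v\|_{\rm op}^2\le\|\Sigma_v\|_{\rm op}\|M_{-v}\|_{\rm op}\lesssim\chi^2 .$$

Let $\mathbf d$ collect the values of $d_v$ on $I_v$, and put $\mathbf e\equiv\mathbf d+H_v\varepsilon_{-v}$. By (B.4),

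$$|\mathbf d^\intercal H_v\varepsilon_{-v}|\lesssim\chi|\mathbf d|\sqrt L,\qquad\|H_v\|_{\rm F}^2\lesssim|H_v\varepsilon_{-v}|^2+\chi^2L .$$

Expanding $|\mathbf e|^2$ gives $|\mathbf d|^2+\|H_v\|_{\rm F}^2\lesssim|\mathbf e|^2+\chi^2L$. Conditioning also on $\varepsilon_{-v}$ gives $|\mathbf e^\intercal\varepsilon_v|\lesssim|\mathbf e|\sqrt L$. The total excess loss on fold $v$, which is $|\mathbf e|^2-2\mathbf e^\intercal\varepsilon_v$, is thus at least $|\mathbf e|^2/2-CL$. Summing over $v$,

$$\Gamma+n^{-1}\operatorname{tr}(\Sigma_1M_{-1})\lesssim\chi^2\mathcal E.\tag{A.3}$$

*Step 2: the signal.* Let $\mathcal J_I(g)$ be $P_I(g-\gamma_0)^2$ plus the penalty of $g$. Because $\mathcal J_+$ is the average of the $\mathcal J_{-v}$, we have $\mathcal J_+(\tilde\gamma_+)\ge V^{-1}\sum_v\mathcal J_{-v}(\tilde\gamma_{-v})$. Consequently,

$$\begin{aligned}\sum_v(\tilde u_{-v}-\tilde u_+)^\intercal A_+(\tilde u_{-v}-\tilde u_+)&=\sum_v\{\mathcal J_+(\tilde\gamma_{-v})-\mathcal J_+(\tilde\gamma_+)\}\\&\le\sum_v(P_+-P_{-v})d_v^2=\Gamma-\frac1V\sum_vP_{-v}d_v^2 .\end{aligned}$$

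This yields both $\|\tilde\gamma_+-\tilde\gamma_{-1}\|^2\lesssim\chi\Gamma$ and $P_{-1}d_1^2\le V\Gamma$. By the normal equations, the penalty of $\tilde\gamma_{-1}$ equals

$$-P_{-1}(\tilde\gamma_{-1}d_1)\le-P_{-1}(\gamma_0d_1)\lesssim\sqrt\Gamma .$$

Also $P_{-1}\tilde\gamma_{-1}=P_{-1}\gamma_0$, so $\|d_1\|_\infty^2\lesssim1+\sqrt\Gamma/\lambda$.

Let $C$ be the constant in (B.2), and let $\tau\ge0$ be the smallest number with $P(|d_1|>\tau)\le2CL/n$. Then $Z\equiv\min(d_1^2,\tau^2)$ satisfies $PZ\ge2C\tau^2L/n$. Conditionally on $I_{-1}$, (B.2) gives $PZ\le2P_1Z+PZ/2$, whence $PZ\lesssim\Gamma$.

Set $s\equiv d_1\mathbf 1\{|d_1|>\tau\}$. By (A.3), $s$ has the stated properties, and $\|\tilde\gamma_+-\gamma_0-s\|^2\lesssim\chi\Gamma\lesssim\chi^3\mathcal E$.

*Step 3: the noise.* Apply (B.2) on fold 1 to $\psi^\intercal M_{-1}\psi\lesssim\chi/\lambda$. Together with (A.3), this gives

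$$\operatorname{tr}(\Sigma M_{-1})\lesssim\operatorname{tr}(\Sigma_1M_{-1})+\chi\eta\lesssim\chi^2n\mathcal E .$$

Next apply (B.2) to $\psi^\intercal\Sigma\psi\lesssim1/\lambda$ on $I_{-1}$ and on $I_+$. With the two parts of Lemma B.3, we obtain in turn

$$\operatorname{tr}\Sigma^2\lesssim\operatorname{tr}(\Sigma\Sigma_{-1})+\eta\lesssim\chi^4n\mathcal E,\qquad\operatorname{tr}(\Sigma M_+)\lesssim\chi\operatorname{tr}\Sigma^2+\eta\lesssim\chi^5n\mathcal E .$$

Finally, $\|z_+\|=|H\varepsilon|$ for a matrix $H$ with $HH^\intercal=\Sigma^{1/2}M_+\Sigma^{1/2}/|I_+|$. By (B.4),

$$\|z_+\|^2\lesssim\{\operatorname{tr}(\Sigma M_+)+\chi L\}/n\lesssim\chi^5\mathcal E .$$

Take $g\equiv z_++\tilde\gamma_+-\gamma_0-s$. ∎

### Proof of Theorem 4.1

Let $\bar e\equiv\min\{e_\alpha,1-a_\alpha\}$, and let $\tilde O_p$ hide powers of $L$. Lemma B.2(ii) and Theorems 3.1 and 3.2 give

$$\|\hat\alpha-\alpha_0\|=\tilde O_p(n^{-\bar e}),\qquad\|\hat\alpha-\alpha_0\|_\infty^2=\tilde O_p(n^{(a_\alpha-\bar e)_+}),$$

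$$\|g\|=\tilde O_p(n^{-e_\gamma}),\qquad\|s\|_\infty^2=\tilde O_p(n^{(a_\gamma-e_\gamma)_+}).$$

Since $\|s\|^2\lesssim\|s\|_\infty^2L/n$ and $a_\gamma-e_\gamma<1$, both nuisance estimators are consistent in $L^2$. Furthermore,

$$P|(\hat\alpha-\alpha_0)(\hat\gamma-\gamma_0)|\lesssim\|\hat\alpha-\alpha_0\|\|g\|+\frac Ln\|\hat\alpha-\alpha_0\|_\infty\|s\|_\infty .$$

The first term is $o_p(n^{-1/2})$ by (3). So is the second if $(a_\alpha-\bar e)_++(a_\gamma-e_\gamma)_+<1$. Each summand is below one, and when both are positive the inequality follows from (3). Lemma B.4(i) completes the proof. ∎

### Proof of Proposition 4.1

Let $S$ be a uniform sign and let $J$ be independent and uniform on $\{1,\dots,n^3\}$. The single Riesz candidate uses $b_1=\sqrt\nu S$ and all dummies $\mathbf 1\{J=j\}$. With probability tending to one, the sampled values of $J$ are distinct.

For $g=c_0+cS+\rho_J$ we have $m(W,g)=2c$. Minimizing over the dummies gives $\rho_{J_i}=-h_I(c_0+cS_i)$ and leaves the objective

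$$(1-h_I)P_I(c_0+cS)^2-4c+\zeta c^2/\nu .$$

Thus $\hat c_0=-\hat cP_IS$, and $\hat c$ is given by (4).

Put $h\equiv1/(1+N_0\zeta)$ and $\nu\equiv\zeta/h\to0$. On the inner folds, $\hat c=2+O_p(1/n)$. On $I_+$, $\hat c=2-(2+o_p(1))h/V$. In both cases the intercept and the dummies contribute $O_p(n^{-1/2})$ in $L^2$. This proves the first claim.

Now let $Y=\omega S+\varepsilon$, where $\omega\equiv n^{-e_\gamma}$ and $\varepsilon$ is an independent uniform sign. Use the single outcome candidate $(1,1)$. Since $\nu\to0$, we have $\|\hat\gamma_I\|_\infty=o_p(\omega)$. Hence

$$\langle\hat\alpha-\alpha_0,\hat\gamma-\gamma_0\rangle=(2+o_p(1))h\omega/V,$$

and $\sqrt n\,h\omega\to\infty$. Apply Lemma B.4(ii). ∎

### Proof of Proposition 4.2

*Step 1: the design.* Let $\delta\equiv(a-1/2)/10<1/60$ and $\zeta_0\equiv n^{-a}$. Define

$$h\equiv\frac1{N_0\zeta_0}\asymp n^{-1/2+10\delta},\qquad\mu\equiv n^{-6\delta},\qquad\tau\equiv n^{-1/2+5\delta},$$

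$$k\equiv\lceil n^{1-\delta}\rceil,\qquad q\equiv\frac{n\mu}k\asymp n^{-5\delta},\qquad\beta\equiv\frac{\zeta_0}{h\mu}\asymp n^{-14\delta}.$$

The covariates are independent variables $U$ and $J$. Here $U$ is a uniform sign, $P(J=0)=1-\mu$, and $P(J=j)=\mu/k$ for $1\le j\le k$. Put $R\equiv\mathbf 1\{J\ge1\}$. Treatment satisfies $P(S=s\,|\,U,J)=(1+\tau sU)/2$, so

$$\alpha_0=2(S-\tau U)/(1-\tau^2).$$

The dictionary, of size $\bar p=k+3$, is

$$S,\quad S(1-\beta R),\quad\mathbf 1\{J=1\},\ \dots,\ \mathbf 1\{J=k\},\quad U .$$

Let $Y=\omega SR+\varepsilon$, with $\omega\equiv n^{-3\delta}$ and $\varepsilon$ an independent uniform sign. Assumptions 2.1 and 2.2 hold for large $n$.

The outcome candidate has $\|\hat\gamma_I\|_\infty=O_p(\omega\mu+n^{-1/2})=o_p(\omega\sqrt\mu)$, so it attains $e_\gamma=6\delta$. The Riesz candidate with $p=1$ and $\zeta\in[n^{-1/2},2n^{-1/2})$ has fit $2S+O_p(n^{-1/2})$, so it attains $e_\alpha=1/2-5\delta$. Theorem 4.1 proves (ii).

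*Step 2: eliminating the dummies.* Let $\mathcal F$ be the space of functions $g=c_0+c_1S+c_2SR+c_3U$. On this space $\|g\|^2\asymp c_0^2+c_1^2+\mu c_2^2+c_3^2$, and the penalty is $\zeta\pi(g,g)$, where

$$\pi(g,g)=(c_1+c_2/\beta)^2+(c_2/\beta)^2+c_3^2 .$$

Fix a training set $I$. Chebyshev's inequality, applied to an orthonormal basis of $\mathcal F$, gives uniformly on $\mathcal F$

$$P_I(gg')=\langle g,g'\rangle+o_p(1)\|g\|\|g'\|,\qquad P_I\{m(W,g)-\alpha_0g\}=O_p(n^{-1/2})\|g\|.\tag{A.4}$$

Let $n_j$ count the observations of $I$ in group $j\ge1$. Since $\Pr(\max_jn_j\ge C)\le kq^C$ for integers $C$, these counts are bounded by a constant with probability tending to one. Their sum is $|I|\mu\{1+O_p((n\mu)^{-1/2})\}$, and only $O_p(n\mu q)$ of these observations share a group.

The functional $m$ vanishes on the dummies. Every fit therefore has the form $\hat g+\sum_j\hat\rho_j\mathbf 1\{J=j\}$, with $\hat\rho_j=-\sum_{i:J_i=j}\hat g(X_i)/(n_j+|I|\zeta)$ for the included groups. The function $\hat g$ minimizes

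$$P_Ig^2-Q(g,g)-2P_Im(W,g)+\zeta\pi(g,g)$$

over the available subspace of $\mathcal F$, where

$$Q(g,g')\equiv\frac1{|I|}\sum_{j\text{ included}}\frac{\sum_{i:J_i=j}g(X_i)\ \sum_{i:J_i=j}g'(X_i)}{n_j+|I|\zeta}.$$

Bounded counts imply $0\le Q(g,g)\lesssim hP_I(g^2R)$ and $|\hat\rho_j|\lesssim h\|\hat g\|_\infty$. Comparing the objective with its value at zero gives $\|\hat g\|=O_p(1)$. All fits are thus $O_p(\mu^{-1/2})$ in supremum norm, uniformly over candidates. At most $O_p(n\mu)$ dummies are nonzero, so the dummy part has $L^2$-norm $O_p(h\sqrt{\mu q})\|\hat g\|_\infty$.

*Step 3: the full dictionary.* Let $p=\bar p$, $\zeta=x\zeta_0$ with $x\ge1$, and $d\equiv\hat g-\alpha_0$. For $g\in\mathcal F$, the normal equations read

$$P_I(dg)-Q(d,g)+\zeta\pi(d,g)=P_I\{m(W,g)-\alpha_0g\}+Q(\alpha_0,g)-\zeta\pi(\alpha_0,g).$$

The quantities $h$, $\tau$ and $(n\mu)^{-1/2}$ are all $o(q)$. The group counts and $\alpha_0=2S+O(\tau)$ therefore give

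$$Q(\alpha_0,g)=\frac{2\mu c_2}{|I|\zeta}\{1+O_p(q)\}+O_p(h\mu)\|g\| .$$

Direct calculation gives $\zeta\pi(\alpha_0,g)=2xh\mu c_2\{1+O(\tau^2)\}+O(x\zeta_0)\|g\|$. In addition, $\zeta_0\pi(g,g)\lesssim(h/\beta)\|g\|^2$ and $h/\beta\to0$.

We have $|c_2|\lesssim\|g\|/\sqrt\mu$, and $n^{-1/2}$, $\zeta_0$ and $h\sqrt\mu\,q$ are all $o(h\mu)$. Using (A.4), we conclude that, uniformly in $x$ and $g$,

$$\langle d,g\rangle+o_p(x)\|d\|\|g\|=2h\mu c_2\Big(\frac{N_0}{x|I|}-x\Big)+O_p(xh\mu)\|g\|.\tag{A.5}$$

Take $x=1$. On an inner training set the leading term vanishes, so $\|d\|=O_p(h\mu)$. The fold error of $(\bar p,\zeta_0)$ is then $O_p(h\mu+h\sqrt{\mu q})=o_p(\tau)$.

On $I_+$ the leading term is $-2h\mu c_2/V$. Since $\langle SR,g\rangle=\mu c_2+O(\mu)\|g\|$, we obtain

$$\big\|\hat\alpha_+(\bar p,\zeta_0)-\alpha_0+(2h/V)SR\big\|=o_p(h\sqrt\mu),\tag{A.6}$$

and this refit is $O_p(1)$ in supremum norm.

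*Step 4: cross-validation selects $(\bar p,\zeta_0)$.* By both parts of Lemma B.2, the selected candidate has squared fold error $o_p(\tau^2)+O_p(L/(n\mu))=o_p(\tau^2)$. A candidate with $p<\bar p$ depends only on $(S,J)$, so its squared error is at least $\mathbb E\operatorname{Var}(\alpha_0|S,J)\ge4\tau^2$. Hence $\hat p=\bar p$ with probability tending to one.

The nonconstant part of $d$ is orthogonal to all functions of $J$, and the dummies vanish when $J=0$. Thus $\|d\|$ is at most a constant times the fold error, and is $o_p(\tau)$ at the selected candidate. Take $g=SR$ in (A.5) and divide by $h\mu$. Because $\tau=o(h\sqrt\mu)$, this gives $1/x-x=o_p(x)$. For $x\ge2$ we have $x-1/x\ge3x/4$, so $x=1$ with probability tending to one.

By (A.6), on every outer fold,

$$\langle\hat\alpha-\alpha_0,\hat\gamma-\gamma_0\rangle=(2+o_p(1))h\omega\mu/V,\qquad h\omega\mu\asymp n^{-1/2+\delta}.$$

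Lemma B.4(ii) proves (i). ∎

### Proof of Proposition 4.3

*Step 1: the design.* Let $\delta\equiv(a-1)/6<1/60$ and $\lambda_0\equiv n^{-a}$. Define

$$\kappa\equiv N_0\lambda_0\asymp n^{-6\delta},\qquad\mu\equiv n^{-14\delta},\qquad\tau\equiv n^{-9\delta},\qquad\omega\equiv n^{-1/2+15\delta}.$$

Also set $k\equiv\lceil n^{1-2\delta}\rceil$ and $q\equiv n\mu/k\asymp\kappa^2$.

Let $X=(U,J)$, where $U$ is a uniform sign independent of $J$. The variable $J$ defines three disjoint strata with indicators $R_0,R_1,R_2$ and probabilities $\mu,\kappa\mu,\kappa\mu$. Strata 0 and 2 each consist of $k$ equally likely groups. Put $R\equiv R_0+R_1+R_2$ and

$$\gamma_0=\tau U+R_1-2R_2,\qquad\alpha_0=\mathbb E[D|X]=1/2+\omega R,$$

where $D\in\{0,1\}$. The error $Y-\gamma_0$ is a uniform sign independent of $(D,X)$.

The dictionary lists $R$, the dummies of stratum 0, the dummies of stratum 2 multiplied by $\sqrt\kappa$, and $U$. Thus $\bar p=2k+2$, and Assumptions 2.1 and 2.2 hold for large $n$.

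At the candidate $(1,1)$, the outcome fit is $O_p(\kappa\mu+n^{-1/2})$ and the Riesz fit is $1/2+O_p(\omega\mu+n^{-1/2})$, both in supremum norm. These candidates attain $e_\gamma=9\delta$ and $e_\alpha=1/2-8\delta$. Theorem 4.1 proves (ii).

*Step 2: the candidate $(\bar p,\lambda_0)$.* Write $x\equiv|I|/N_0$, and let $\hat g=\hat c_0(1-R)+\hat c_1R+\hat c_2U$ be the fit without its dummies. Minimizing over a dummy of height $t$ in a singleton group multiplies that observation's squared residual by $x\kappa/(t^2+x\kappa)$. Accordingly, define a weight $w$ equal to $x\kappa/(1+x\kappa)$ on stratum 0, to $x/(1+x)$ on stratum 2, and to 1 elsewhere.

Only $O_p(n\mu q)$ observations share a dummy, and the profiled quadratic form within each group lies between $0$ and $\mathbb I$. The normal equations therefore give, for $g\in\{1-R,R,U\}$,

$$P_I\{w(Y-\hat g)g\}=O_p(\mu q+\lambda_0)(1+|\hat c|).$$

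Since $\lambda_0+n^{-1/2}=o(\mu q)$, we may replace $P_I$ by $P$ and the right side by $O_p(\mu q)(1+|\hat c|)$. The three functions $g$ are orthogonal under the weight $w$. Moreover, $P\{wY(1-R)\}=0$, $P(wYU)=\tau Pw$, and

$$P(wYR)=\kappa\mu\,\frac{1-x}{1+x},\qquad P(wR)=\kappa\mu\Big(\frac x{1+x\kappa}+\frac x{1+x}+1\Big).$$

As $q/\kappa\asymp\kappa\to0$, it follows that $\hat c_0=O_p(\mu q)$, $\hat c_2=\tau+O_p(\mu q)$, and

$$\hat c_1=c(x)+O_p(\kappa),\qquad c(x)\equiv\frac{1-x}{(1+x)^2+x}.$$

The dummy part of the fit is bounded by $\max_i|Y_i-\hat g(X_i)|=O_p(1)$. It is supported on the sampled groups, which have total probability $O_p(\mu q)$. Hence

$$\|\hat\gamma_I(\bar p,\lambda_0)-\gamma_0-c(x)R\|=O_p(\sqrt{\kappa\mu})=o_p(\tau).$$

*Step 3: selection and bias.* On the inner folds $c(1)=0$, so this candidate has error $o_p(\tau)$. The candidate $(1,1)$ omits $U$ and has error at least $\tau$. Both fits are $O_p(1)$ in supremum norm. By Lemma B.2, $(\bar p,\lambda_0)$ is selected with probability tending to one.

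On refitting, $x=V/(V-1)$ and $c(x)<0$. Therefore

$$\langle\hat\alpha-\alpha_0,\hat\gamma-\gamma_0\rangle=\{|c(x)|+o_p(1)\}\omega\mu,\qquad\omega\mu=n^{-1/2+\delta}.$$

Lemma B.4(ii) proves (i). ∎

### Proof of Theorem 4.2

If $a_\alpha\le1/2$ and $a_\gamma\le1$, then (3) reduces to $e_\alpha+e_\gamma>1/2$, and Theorem 4.1 applies. If $a_\alpha>1/2$, use Proposition 4.2 with some $a\le a_\alpha$. If $a_\gamma>1$, use Proposition 4.3 with some $a\le a_\gamma$. In each case the other nuisance has penalty 1, which respects every floor. ∎

## Appendix B Supporting Results

For any fixed $c$, each of the following inequalities holds with probability at least $1-n^{-c}$, with constants depending on $c$. Throughout, $|I|\asymp n$ and dimensions are polynomial in $n$.

Bernstein's inequality for matrices (Tropp, 2012, Theorem 1.6) gives, for i.i.d. vectors with $|Z|\le M$,

$$|(P_I-P)Z|\lesssim\sqrt{P|Z|^2L/n}+ML/n.\tag{B.1}$$

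For scalar $Z\in[0,M]$, this implies

$$PZ\le2P_IZ+CML/n,\qquad P_IZ\le2PZ+CML/n.\tag{B.2}$$

If $|Z|^2\le M$ and $PZZ^\intercal\preceq\mathbb I$, the same theorem gives

$$\|(P_I-P)ZZ^\intercal\|_{\rm op}\lesssim\sqrt{ML/n}+ML/n.\tag{B.3}$$

Let $\varepsilon$ have independent, bounded, mean-zero coordinates with variances at least $1/B$. For fixed $u$ and $H$, the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin, 2013, Theorem 1.1) give

$$|u^\intercal\varepsilon|\lesssim|u|\sqrt L,\qquad|H\varepsilon|^2\lesssim\|H\|_{\rm F}^2+L\|H\|_{\rm op}^2,\qquad\|H\|_{\rm F}^2\lesssim|H\varepsilon|^2+L\|H\|_{\rm op}^2.\tag{B.4}$$

Lemmas B.1 and B.2(i) hold in the same high-probability sense, simultaneously over candidates.

**Lemma B.1 (Gram matrices).** *If $\eta\le\eta_0$, then $\|A_I^{-1}-\mathbb I\|_{\rm op}\lesssim\sqrt\eta$. For every $\eta$, $\|A_I\|_{\rm op}+\|A_I^{-1}\|_{\rm op}\lesssim1+\eta$.*

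*Proof.* By (B.3), $\|A_I-\mathbb I\|_{\rm op}\lesssim\sqrt\eta+\eta$. Choose $\eta_0$ so that this norm is at most $1/2$ when $\eta\le\eta_0$. It remains to bound $A_I^{-1}$ when $\eta>\eta_0$. Let $\lambda'\equiv L/(n\eta_0)>\lambda$, and let $\Lambda,\Lambda'$ be the two penalty matrices. Applying the first case at $\lambda'$ gives

$$P_I\phi\phi^\intercal+\Lambda\succeq\frac\lambda{\lambda'}(P_I\phi\phi^\intercal+\Lambda')\succeq\frac{\eta_0}{2\eta}(P\phi\phi^\intercal+\Lambda).\qquad∎$$

**Lemma B.2 (Validation).** *Let $\Delta_v\equiv\hat f_{-v}(\mathbf t)-f_0$. (i) We have $\sum_v\|\Delta_v\|^2\lesssim\mathcal E_f(\mathbf t)+(L/n)\max_v\|\Delta_v\|_\infty^2$. (ii) If a deterministic candidate has $\|\Delta_v\|=O_p(r_n)$, then $\mathcal E_f(\hat{\mathbf t}_f)=O_p(r_n^2+L/n)$.*

*Proof.* The excess loss is $\Delta_v^2-2Z_v$, where $Z_v\equiv m_f(W,\Delta_v)-f_0\Delta_v$. Given the training data, $PZ_v=0$, $PZ_v^2\lesssim\|\Delta_v\|^2$, and $|Z_v|\lesssim\|\Delta_v\|_\infty$. By (B.1) and (B.2),

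$$P_v(\Delta_v^2-2Z_v)\ge\|\Delta_v\|^2/4-C(1+\|\Delta_v\|_\infty^2)L/n,$$

which proves (i). The conditional mean of $|P_v(\Delta_v^2-2Z_v)|$ is $O(\|\Delta_v\|^2+1/n)$. Part (ii) follows from Markov's inequality and the fact that $\hat{\mathbf t}_f$ minimizes $\mathcal E_f$. ∎

**Lemma B.3 (Trace comparison).** *Suppose $c^{-1}\mathbb I\preceq A_I\preceq c\,\mathbb I$, and let $M_I=A_I^{-1}\Sigma_IA_I^{-1}$. Then*

$$\operatorname{tr}(\Sigma\Sigma_I)\le8c^2\operatorname{tr}(\Sigma M_I),\qquad\operatorname{tr}(\Sigma M_I)\le2c\operatorname{tr}\Sigma^2+2\operatorname{tr}(\Sigma\Sigma_I).$$

*Proof.* Write $A=A_I$ and set

$$F\equiv\Sigma^{1/2}A^{-1}\Sigma_I^{1/2},\qquad G\equiv\Sigma^{1/2}\Sigma_I^{1/2},\qquad H\equiv\Sigma_I^{1/2}A^{-1}\Sigma_I^{1/2}.$$

Then $\|F\|_{\rm F}^2=\operatorname{tr}(\Sigma M_I)$, $\|G\|_{\rm F}^2=\operatorname{tr}(\Sigma\Sigma_I)$, and $0\preceq H\preceq\mathbb I$. Both $\|F\|_{\rm op}^2$ and $\|G\|_{\rm op}^2$ are at most $c$. From $(\mathbb I-\Sigma)A^{-1}=\mathbb I-\Sigma_IA^{-1}$ we obtain

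$$(\mathbb I-\Sigma)F=G(\mathbb I-H).\tag{B.5}$$

Thus $F=\Sigma F+G(\mathbb I-H)$, which gives the second inequality.

For the first, note that $H'\equiv A^{-1/2}\Sigma_IA^{-1/2}$ has the same spectrum as $H$, and $\|F\|_{\rm F}^2=\operatorname{tr}(A^{-1/2}\Sigma A^{-1/2}H')$. Evaluate this trace in an eigenbasis of $H'$. Every term is nonnegative. Because $A^{-1/2}\Sigma A^{-1/2}=A^{-1}-(\mathbb I-H')$, each eigenvalue above $1-1/(2c)$ contributes at least $1/(4c)$. There are hence at most $4c\|F\|_{\rm F}^2$ such eigenvalues.

Let $E$ be the corresponding spectral projection of $H$. The rank bound gives $\|GE\|_{\rm F}^2\le4c^2\|F\|_{\rm F}^2$, and (B.5) gives $\|G(\mathbb I-E)\|_{\rm F}^2\le4c^2\|F\|_{\rm F}^2$. Adding these proves the claim. ∎

**Lemma B.4 (The DML remainder).** *Let Assumptions 2.1 and 2.2 hold, and write $\Delta_f\equiv\hat f-f_0$. (i) If, on every outer fold, $\|\Delta_\alpha\|+\|\Delta_\gamma\|=o_p(1)$ and $P|\Delta_\alpha\Delta_\gamma|=o_p(n^{-1/2})$, then (1) holds. (ii) If both fits are $O_p(1)$ in supremum norm, then $\hat\sigma=O_p(1)$, and $\hat\theta-\theta_0$ equals the outer-fold average of $-\langle\Delta_\alpha,\Delta_\gamma\rangle$ plus $O_p(n^{-1/2})$.*

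*Proof.* We use the standard decomposition (Chernozhukov et al., 2022). The estimated score minus the true score is

$$\{m(W,\Delta_\gamma)-\alpha_0\Delta_\gamma\}+\Delta_\alpha(Y-\gamma_0)-\Delta_\alpha\Delta_\gamma .$$

Given the training data, the first two terms have mean zero and second moment $O(\|\Delta_\alpha\|^2+\|\Delta_\gamma\|^2)$.

In case (i), their sample mean is thus $o_p(n^{-1/2})$ and their sample second moment is $o_p(1)$. The same holds for the third term, by Markov's inequality and the bound $n^{-1}\sum_ix_i^2\le(n^{-1/2}\sum_i|x_i|)^2$. The true score is bounded and $\sigma$ is bounded below. Hence $\hat\sigma/\sigma\to1$ in probability, and Lindeberg's theorem gives (1).

In case (ii), the estimated scores are uniformly $O_p(1)$, and the conclusion follows from Chebyshev's inequality applied conditionally on the training data. ∎
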